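\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\alph*),leftmargin=2.2em,itemsep=0.3em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Disp}{\mathrm{Disp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Smoothness-Adaptive Tuning of Recursive Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
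Combining backward Q-learning fits on the data that produced them leads, on the local scale, to the aggregation of $J$ nonlinear maps in a Gaussian shift model. Kojima (2026) proved an oracle inequality for exponential weights at temperature $T$, with a remainder equal to $T^{-2}$ times a dispersion of risk gradients. We add a Q-aggregation penalty to the weight criterion. If the maps have Lipschitz differences, the same benchmark is then attained with remainder $(C/T)^rM_r^2$ for every $r\ge2$ and $T\gtrsim r$, where $M_r$ measures the $r$th derivatives of those differences. An exact risk identity is retained. Without knowledge of $r$ or $M_r$, the method has excess risk at most of order $\log J+M_r^{2/(r+1)}(\log J)^{r/(r+1)}$. We prove that this rate is minimax, whereas exponential weights have unbounded excess risk under the same derivative bounds. For recursive Akaike-type fits the cost is at most squared-logarithmic in the dimension. Under any finite order of smoothness a power of the dimension can be unavoidable, and we identify its exponent for $r\ge7$. The guarantees transfer to Q-function prediction risk.
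\end{abstract}

\section{Introduction}
In a sequential multiple assignment randomised trial (SMART), Q-learning fits regressions backwards in time, and each fit supplies the response for the preceding stage. Model weighting at one stage therefore enters the model comparison at another, which makes the completed fit a nonlinear function of the regression coordinates. Kojima \cite{Kojima} proposed to combine such fits by exponential weights built from Stein's unbiased risk estimate (SURE) \cite{Stein}. Theorem~1 of that paper gives a risk identity and an oracle inequality whose adaptation remainder involves the gradients of the risk estimates. With $p$ coordinates and $J$ fits, a bound of order $p$ on the dispersion of these gradients gives excess risk of order $p^{1/3}(\log J)^{2/3}$ at the best temperature. The inequality gains nothing from derivatives beyond the second, although the motivating maps are analytic. The question is how far smoothness can reduce the cost of choosing weights from the same data.

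For affine estimators this cost is well understood. Exponential weights achieve order $\log J$ under structural conditions \cite{LB,DS}. Q-aggregation \cite{Rigollet,DRZ} was extended to affine estimators in \cite{DRXZ}, and Bellec \cite{Bellec} showed that it achieves order $\log J$ whenever the linear parts have bounded differences. Peng \cite{Peng} treats the convex and linear benchmarks. For nonlinear estimators, Bellec and Zhang \cite{BZ} compute the variance of the SURE error and deduce oracle inequalities for selection among Lipschitz maps; for such maps the error can be of order $\sqrt p$. Barnhard \cite{Barnhard} analyses SURE-weighted averages of smooth shrinkage rules, and Tibshirani and Rosset \cite{TR} study the optimism caused by tuning. Related probabilistic tools include moment bounds for the Gaussian divergence \cite{CCLZ} and concentration under higher-order derivative bounds \cite{AW}. To our knowledge, these works do not determine how the aggregation cost depends on the order of smoothness.

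We determine this dependence for every order $r\ge2$. The procedure is entropy-penalised Q-aggregation applied to the feedback-aware risk estimates of \cite{Kojima}. Neither the penalty nor the deterministic inequality it yields is new. The new ingredient is a dimension-free bound on the optimism of arbitrary data-dependent weights, in which the first derivative enters only through its operator norm and the derivatives of orders $2,\ldots,r-1$ do not appear. The resulting oracle inequality is matched by lower bounds that apply to all estimators. We assume one thing that \cite{Kojima} does not, namely that differences between the maps are Lipschitz. The maps used there satisfy this condition, and we show that our bound fails without the corresponding term.

Section~\ref{sec:why} sets out the model and the limitation of exponential weights. Section~\ref{sec:tuning} gives the new weights and the main theorem. Section~\ref{sec:transfer} applies it to recursive fits and to SMART risk, Section~\ref{sec:lower} establishes optimality, and Section~\ref{sec:discussion} discusses what remains open. All proofs appear in the Supplementary Material that follows the discussion.

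\section{Why the outer weights must change}\label{sec:why}
Could a finer analysis of exponential weights exploit smoothness? After fixing notation, we show that derivative bounds alone do not control their excess risk.

\subsection{The Gaussian model and the smoothness of a library}
We observe $w\sim N_p(\delta,I_p)$ and estimate $A\delta$, where $A\in\R^{m\times p}$ is known and $\sigma=\|A\|_{\op}>0$. A library consists of $J\ge2$ maps $f_j:\R^p\to\R^m$ of class $C^2$, with finite risks $R_j(\delta)=\E_\delta\|f_j(w)-A\delta\|^2$. Write $\nabla^rf$ for the array of all $r$th partial derivatives, and $\|\cdot\|_F$ for the Euclidean norm of an array. Define
\begin{equation}\label{eq:LM}
 L=\max_{j,k}\sup_w\|\nabla(f_j-f_k)(w)\|_{\op},\qquad
 M_r(\delta)^2=\E_\delta\max_{j,k}\|\nabla^r(f_j-f_k)(w)\|_F^2,
\end{equation}
with $M_r=\infty$ if some difference is not $C^r$. Neither quantity changes when a common map, or a separate constant vector, is added to each $f_j$.

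The risk estimate for $f_j$ is
\[
 S_j(w)=\|f_j(w)-Aw\|^2+2\tr\{A^{\mathsf T}\nabla f_j(w)\}-\|A\|_F^2 .
\]
For $q$ in the probability simplex $\cW_J$, put $f_q=\sum_jq_jf_j$ and
\[
 \Disp_f(q)=\sum_jq_j\|f_j-f_q\|^2,\qquad
 \Disp_{\partial S}(q)=\sum_jq_j\Big\|A\Big(\nabla S_j-\sum_kq_k\nabla S_k\Big)\Big\|^2 .
\]
Given a temperature $T>0$ and a positive prior $\pi\in\cW_J$, the benchmark is
\[
 \cO_T(\delta)=\inf_{q\in\cW_J}\Big\{\sum_jq_jR_j(\delta)+T\KL(q\Vert\pi)\Big\}
 \le\min_j\{R_j(\delta)+T\log(1/\pi_j)\},
\]
where $\KL$ denotes Kullback--Leibler divergence.

\subsection{Exponential weights do not adapt to smoothness}
The feedback-aware (FA) weights are $\alpha_j^{\rm FA}\propto\pi_j\exp(-S_j/T)$. Under the condition
\begin{equation}\label{eq:moment}
 \E_\delta\sum_j\{\|f_j\|^2+\|\nabla f_j\|_F+\|\nabla S_j\|^2\}<\infty,
\end{equation}
Theorem~1 of \cite{Kojima} bounds the risk of the FA combination by
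\begin{equation}\label{eq:source}
 R_{\rm FA}(\delta)\le\cO_T(\delta)+T^{-2}\,\E_\delta\Disp_{\partial S}(\alpha^{\rm FA}).
\end{equation}
The next result shows that, for these weights, the last term cannot be replaced by a bound in terms of \eqref{eq:LM}.

\begin{proposition}\label{prop:ew}
Fix $T>0$, $r\ge2$ and $C>0$, and let $\pi$ be uniform. There is a library of two real-analytic maps satisfying \eqref{eq:moment}, with $p=1$, $\sigma=1$, $L\le1$ and $\sup_\delta M_r(\delta)\le1$, for which $R_{\rm FA}(0)\ge\min_jR_j(0)+C$.
\end{proposition}

Supplementary Section S4.1 gives the construction. A bias shared by the two fits makes the exponential weights behave like a hard selector. We therefore need a criterion that continues to average when the fits are far apart.

\section{Dispersion-penalised soft tuning}\label{sec:tuning}
We first define the weights, then bound the optimism of any weighting rule, and finally combine the two.

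\subsection{The combined predictor}
Let $\alpha(w)$ minimise
\begin{equation}\label{eq:criterion}
 \Phi_w(q)=\sum_jq_jS_j(w)-\tfrac12\Disp_f(q)+T\KL(q\Vert\pi),\qquad q\in\cW_J .
\end{equation}
Put $f_\star=\sum_j\alpha_jf_j$ and $R_\star(\delta)=\E_\delta\|f_\star(w)-A\delta\|^2$. The middle term of \eqref{eq:criterion} is the Q-aggregation term; deleting it gives the FA weights. It equals $\frac12\|f_q\|^2$ plus a linear function of $q$. The programme is therefore strictly convex, and its unique solution has positive entries. No derivative beyond the first is needed to compute it.

\subsection{The optimism of data-dependent weights}
For $g:\R^p\to\R^p$, write $\cD g(x)=x^{\mathsf T}g(x)-\tr\nabla g(x)$. The error in a SURE comparison has this form. It has mean zero for a fixed pair of fits, but acquires a bias when the fits are weighted using the data. As in Russo and Zou \cite{RZ}, we measure the use of the data by mutual information.

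\begin{proposition}\label{prop:key}
Let $\xi\sim N_p(0,I_p)$ and $r\ge2$. Let $g_1,\ldots,g_J:\R^p\to\R^p$ be $C^r$ and $\Lambda$-Lipschitz, with $D=\E\max_j\|\nabla^rg_j(\xi)\|_F^2<\infty$. For a measurable $\omega:\R^p\to\cW_J$, put
\[
 I=\E\KL\{\omega(\xi)\Vert\E\omega(\xi)\},\qquad
 E=\E\sum_j\omega_j(\xi)\|g_j(\xi)\|^2 .
\]
Then, for every $u\in(0,1)$,
\begin{equation}\label{eq:key}
 \E\sum_j\omega_j(\xi)\cD g_j(\xi)
 \le2\sqrt I\left\{\frac{r-1}{u}E+\frac{u^{r-1}}{(r-1)!}D\right\}^{1/2}+10r\Lambda I .
\end{equation}
\end{proposition}

Supplementary Section S1 contains the proof. The criterion \eqref{eq:criterion} can pay for both weight-dependent quantities in \eqref{eq:key}: its dispersion term absorbs $E$, and its entropy term absorbs $I$. Only the $r$th derivative is left over.

\subsection{The oracle inequality and the risk identity}
To state the risk identity, set
\[
 d_j=f_j-f_\star,\qquad \Sigma=\sum_j\alpha_jd_jd_j^{\mathsf T},\qquad
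 z_j=\nabla S_j-\Big(\nabla f_j-\sum_k\alpha_k\nabla f_k\Big)^{\mathsf T}d_j .
\]

\begin{theorem}\label{thm:main}
Suppose $L<\infty$, and fix $T>0$ and a positive prior $\pi$.
\begin{enumerate}
\item For every integer $r\ge2$ and every $T'\ge\max\{T,\,40r\sigma(\sigma\vee L)\}$,
\begin{equation}\label{eq:main}
 R_\star(\delta)\le\cO_T(\delta)+(T'-T)\log J+\Big(\frac{44\sigma^2}{T'}\Big)^rM_r(\delta)^2 .
\end{equation}
In particular, if $T\ge40r\sigma(\sigma\vee L)$, then
\[
 R_\star(\delta)\le\cO_T(\delta)+(44\sigma^2/T)^rM_r(\delta)^2 .
\]
\item Under \eqref{eq:moment}, the statistic
\begin{equation}\label{eq:sure}
 S_\star=\sum_j\alpha_jS_j-\Disp_f(\alpha)+B_\star,\qquad
 B_\star=-2\sum_j\alpha_jd_j^{\mathsf T}(TI_m+\Sigma)^{-1}Az_j,
\end{equation}
has expectation $R_\star(\delta)$. If also $T\ge8\sigma L$, then
\[
 R_\star(\delta)\le\cO_T(\delta)+4T^{-2}\E_\delta\Disp_{\partial S}(\alpha).
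\]
\end{enumerate}
\end{theorem}

Both parts are proved in Supplementary Section S2.

Part (a) has the same benchmark as \eqref{eq:source}. Its remainder decays at any order that the library supports and does not involve the biases of the fits. Part (b) shows that a guarantee of the form \eqref{eq:source} also holds, evaluated at the new weights and with a factor four. Because $T'$ appears only in the analysis, it can be optimised after the procedure has been fixed.

\begin{corollary}\label{cor:rate}
If $\pi$ is uniform and $0<T\le80\sigma^2$, then
\[
 R_\star(\delta)-\min_jR_j(\delta)\le\inf_{r\ge2}
 \Big\{40r\sigma(\sigma\vee L)\log J+45\,M_r(\delta)^{\frac2{r+1}}(\sigma^2\log J)^{\frac r{r+1}}\Big\}.
\]
\end{corollary}

The calculation is in Supplementary Section S2.1. One estimator thus adapts to $r$, $L$ and $M_r$. For affine maps $M_2=0$, and we recover the order $\log J$ of \cite{Bellec}.

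\section{Recursive fits and risk transfer}\label{sec:transfer}
We now evaluate the bound for the maps produced by backward fitting, and carry it from the Gaussian model to the trial.

\subsection{Recursive Akaike-type libraries}
Let $g_\lambda(x)=x\{1+\exp(\lambda-x^2/2)\}^{-1}$. The two-stage maps of \cite{Kojima} have the form
\[
 (w_1,w_2)\longmapsto\big(g_{\lambda_1}\{w_1+\chi g_{\lambda_2}(w_2)\},\ \kappa g_{\lambda_2}(w_2)\big).
\]
We allow more stages and blocks of any size. Call a map \emph{$(K,c_0)$-recursive} if it can be built from the identity of $\R^p$ in at most $K$ steps of three kinds. A step applies an affine map of operator norm at most $c_0$, stacks two maps already built, or applies to each coordinate either the identity or some $g_\lambda$ with $|\lambda|\le c_0$.

\begin{corollary}\label{cor:akaike}
Suppose every $f_j$ is $(K,c_0)$-recursive and $\sigma\le c_0$. With $\pi$ and $T$ as in Corollary~\ref{cor:rate},
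\[
 \sup_\delta\Big\{R_\star(\delta)-\min_jR_j(\delta)\Big\}
 \le C\,(\log J)\log^2\Big(e+\frac m{\log J}\Big),
\]
where $C$ depends only on $K$ and $c_0$.
\end{corollary}

Supplementary Section S3.1 gives the proof, which lets $r$ grow like the logarithm of the dimension. The explicit dependence on $r$ in Theorem~\ref{thm:main} is needed for this step.

\subsection{Prediction risk at a prespecified stage}
Fix a target stage, with true Q-function $Q_n^*$ and prediction space $\mathcal H=L_2(\nu)$. Let $\widehat Q_n^{(j)}$ be the completed fits from $n$ participants, and put $\cR_n^{(j)}=\E\|\widehat Q_n^{(j)}-Q_n^*\|_{\mathcal H}^2$. The maps and the target matrix may depend on a parameter $\vartheta$. The following conditions restate Assumption~1 of \cite{Kojima}, with $L<\infty$ added.

\begin{assumption}\label{ass}
For a fixed linear isometry $\Psi:\R^m\to\mathcal H$ and a scale $\varsigma>0$:
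\begin{enumerate}
\item $(U_n,w_n^0)\Rightarrow(U,w)$ in $\mathcal H\times\R^p$, where $w\sim N_p(\delta,I_p)$ and $C_0=\E\|U\|_{\mathcal H}^2<\infty$. There are statistics with $\widehat w_n-w_n^0\to_p0$ and $\widehat\vartheta_n\to_p\vartheta$.
\item For each $j$, the sequence $n\|\widehat Q_n^{(j)}-Q_n^*\|_{\mathcal H}^2$ is uniformly integrable, and
\[
 \sqrt n(\widehat Q_n^{(j)}-Q_n^*)=U_n+\varsigma\Psi\{f_j(w_n^0;\vartheta)-A\delta\}+o_p(1).
\]
\item $\E(\Psi^*U\mid w)=0$, where $\Psi^*$ is the adjoint of $\Psi$.
\item Near the true $\vartheta$, the matrix $A$, the maps $f_j$ and their first two $w$-derivatives are jointly continuous in $(w,\vartheta)$. At the true $\vartheta$, \eqref{eq:moment} holds and $L<\infty$.
\end{enumerate}
\end{assumption}

Corollary~1 of \cite{Kojima} verifies these conditions, other than $L<\infty$, for a two-stage SMART. The maps in that model are recursive in the above sense, hence Lipschitz. Define $\widehat Q_n^\star=\sum_j\alpha_j(\widehat w_n;\widehat\vartheta_n)\widehat Q_n^{(j)}$, and denote its prediction risk by $\cR_n^\star$.

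\begin{theorem}\label{thm:transfer}
Under Assumption~\ref{ass}, $n\cR_n^\star\to C_0+\varsigma^2R_\star(\delta)$. For $r$ and $T'$ as in Theorem~\ref{thm:main}(a),
\begin{multline*}
 \lim_{n\to\infty}\Big[n\cR_n^\star-\inf_{q\in\cW_J}\Big\{\sum_jq_jn\cR_n^{(j)}+\varsigma^2T\KL(q\Vert\pi)\Big\}\Big]\\
 \le\varsigma^2\{(T'-T)\log J+(44\sigma^2/T')^rM_r(\delta)^2\}.
\end{multline*}
Suppose further that $\widehat C_n\to_pC_0$, $\widehat\varsigma_n\to_p\varsigma$, and that $\widehat S_n=\widehat C_n+\widehat\varsigma_n^{\,2}S_\star(\widehat w_n;\widehat\vartheta_n)$ is uniformly integrable. Then $\E\widehat S_n-n\cR_n^\star\to0$.
\end{theorem}

The proof, in Supplementary Section S3.2, applies the transfer principle of \cite{Kojima} to the new weights. In an implementation, only the weighting step and the reported correction change.

\section{Optimality of the remainder}\label{sec:lower}
We next ask whether any estimator, not necessarily a weighted average, can improve on Corollary~\ref{cor:rate}. Throughout this section $m=p$ and $A=I_p$.

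\subsection{The minimax cost at each order of smoothness}
Define
\[
 \cE_r(p,J,M)=\sup_{(f_j):\,L\le1}\ \inf_{\widehat f}\ \sup_{\delta:\,M_r(\delta)\le M}
 \Big\{\E_\delta\|\widehat f(w)-\delta\|^2-\min_jR_j(\delta)\Big\}.
\]
The estimator $\widehat f$ may depend on the library, on $r$ and on $M$. The scale $M=\sqrt p$ is of particular interest, since it is the scale of coordinatewise maps with bounded derivatives.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ and $J\ge2$.
\begin{enumerate}
\item Put $\psi_r(J,M)=\log J+M^{2/(r+1)}(\log J)^{r/(r+1)}$. There is an absolute constant $c>0$ such that, for all $M\ge0$,
\[
 c\,\psi_r(J,M)\le\sup_p\cE_r(p,J,M)\le40r\,\psi_r(J,M).
\]
\item For fixed $r$, as $p/\log J\to\infty$,
\[
 \Big(\frac p{\log J}\Big)^{\min\{\frac18,\frac1{r+1}\}-o(1)}
 \le\frac{\cE_r(p,J,\sqrt p)}{\log J}
 \le40r+45\Big(\frac p{\log J}\Big)^{\frac1{r+1}} .
\]
The exponents agree when $r\ge7$.
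\end{enumerate}
\end{theorem}

Supplementary Sections S4.2--S4.4 contain the proof. Part (a) uses oscillating priors in very high dimension. Part (b) uses a spiked Wigner model just below its detection threshold. It shows that even two maps with $L\le1$ can force an excess risk of $p^{1/8-o(1)}$, and that no bound $M_r\le\sqrt p$ of fixed order yields a polylogarithmic guarantee like Corollary~\ref{cor:akaike}.

\subsection{The role of the Lipschitz constant}
It remains to account for the term $L\log J$ in Corollary~\ref{cor:rate}.

\begin{proposition}\label{prop:lip}
Fix $r\ge2$. For all large $t$ there are a library of smooth maps and a finite set of means on which $L$, $\log J$ and $M_r(\delta)$ are $O(t)$, such that every estimator has excess risk at least $t^2/20$ at one of these means.
\end{proposition}

See Supplementary Section S4.5. In this example $\psi_r(J,M_r)=O(t^{4/3})$ and $L\log J=O(t^2)$. The Lipschitz term therefore cannot be dropped, and its linear dependence on $L$ cannot be reduced.

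\section{Discussion}\label{sec:discussion}
The cost of combining smooth fits on their own data is governed by the smoothness of their differences. Each additional derivative gives a further power of the temperature in the oracle inequality, and one convex programme attains the minimax rate at every order. The risk estimates that enter the programme still differentiate through the whole backward recursion, so comparison feedback is retained.

The results concern rates. Our constants are large, and we claim no numerical gain over FA weights in the two-coordinate example of \cite{Kojima}. Hard selectors remain outside the library, and the transfer theorem keeps $p$ fixed as $n$ grows. We have not determined the exact exponent in Theorem~\ref{thm:lower}(b) for $2\le r\le6$, or whether the squared logarithm in Corollary~\ref{cor:akaike} is needed.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
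\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:key}}
We use F\"ollmer's drift and its entropy identity; see Lehec \cite{Lehec}. Norms and inner products of arrays are Euclidean unless marked otherwise. Write $P_sF(y)=\E F(y+\sqrt s\,\xi)$.

\subsection{Change of measure}
Replace $\omega_j$ by $(1-\epsilon)P_\epsilon\omega_j+\epsilon/J$. As $\epsilon\downarrow0$ these functions converge to $\omega_j$ almost everywhere, and both sides of \eqref{eq:key} converge by dominated convergence. We may thus assume that each $\omega_j$ is smooth, is bounded away from zero and has bounded derivatives.

Fix $j$. Put $g=g_j$, $\bar\omega_j=\E\omega_j(\xi)$, $\psi=\omega_j/\bar\omega_j$ and $k=k_j=\E\{\psi(\xi)\log\psi(\xi)\}$. Let $W$ be a standard Brownian motion in $\R^p$ under $P$, and let $dQ=\psi(W_1)\,dP$. Define the bounded processes
\[
 v_t=\nabla\log P_{1-t}\psi(W_t),\qquad
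 \Gamma_t=\nabla^2\log P_{1-t}\psi(W_t),\qquad
 N_t=\Gamma_t+v_tv_t^{\mathsf T}.
\]
By Girsanov's theorem, $\widetilde W_t=W_t-\int_0^tv_s\,ds$ is a $Q$-Brownian motion and $\int_0^1\E_Q\|v_t\|^2dt=2k$. The processes $v_t$ and $N_t$ equal $\nabla^iP_{1-t}\psi(W_t)/P_{1-t}\psi(W_t)$ for $i=1,2$. Each is a $P$-martingale divided by the density process, hence a $Q$-martingale. In particular $dv_t=\Gamma_t\,d\widetilde W_t$.

Set $t_0=1-u$. Time integrals without limits run over $[t_0,1]$. The It\^o isometry and Fubini's theorem give
\begin{equation}\label{eq:energy}
 u\,\E_Q\|v_{t_0}\|^2+\int(1-t)\E_Q\|\Gamma_t\|^2dt=\int\E_Q\|v_t\|^2dt\le2k .
\end{equation}

Let $G_t^i=\nabla^iP_{1-t}g(W_t)$ and $a_i(t)=\E_Q\|G_t^i\|^2$. Since $D<\infty$, the Gaussian Poincar\'e inequality shows that $\nabla^ig(\xi)$ is square integrable for all $i\le r$. For these $i$, $G_t^i=\E\{\nabla^ig(W_1)\mid W_t\}$ is a square-integrable $P$-martingale, and $a_i$ is bounded because $\psi$ is. For $i<r$,
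\begin{equation}\label{eq:sde}
 dG_t^i=G_t^{i+1}[v_t]\,dt+G_t^{i+1}[d\widetilde W_t],
\end{equation}
where brackets contract one derivative index. These moment bounds make all stochastic integrals below true martingales.

For $F$ of at most linear growth, Parseval's identity for the Hermite expansion of $F(y+\sqrt s\,\xi)$ reads
\begin{equation}\label{eq:parseval}
 \sum_{i\ge0}\frac{s^i}{i!}\|\nabla^iP_sF(y)\|^2=P_s(\|F\|^2)(y).
\end{equation}
Apply this to the directional derivative $F=(\nabla g)v$, which is bounded by $\Lambda\|v\|$. By the symmetry of partial derivatives,
\begin{equation}\label{eq:directional}
 \|G_t^{i+1}[v]\|\le\Lambda\sqrt{i!}\,(1-t)^{-i/2}\|v\|\qquad(v\in\R^p).
\end{equation}

\subsection{A filtered Jacobian}
Gaussian integration by parts gives $\E_Q\cD g(W_1)=\E\ip{g(\xi)}{\nabla\psi(\xi)}=\E_Q\ip{G_1^0}{v_1}$. By \eqref{eq:sde} and the product rule,
\begin{equation}\label{eq:product}
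 \E_Q\cD g(W_1)=\E_Q\ip{G_{t_0}^0}{v_{t_0}}+\int\E_Q\ip{G_t^1}{N_t}\,dt .
\end{equation}
A direct use of Cauchy--Schwarz with \eqref{eq:energy} would produce the divergent integral $\int a_1(t)(1-t)^{-1}dt$. We therefore subtract a running average from the Jacobian. For $t_0\le t<1$, define
\[
 C_t=G_t^1-\int_{t_0}^t\frac{1-t}{(1-s)^2}\,G_s^1\,ds .
\]
The kernel has mass at most one in $s$, so $\|C_t\|_{\op}\le2\Lambda$. Since $N$ is a $Q$-martingale, $\E_Q\ip{G_s^1}{N_t}=\E_Q\ip{G_s^1}{N_s}$ for $s\le t$. Also $\int_s^1(1-t)(1-s)^{-2}dt=\frac12$. Fubini's theorem yields
\[
 \int\E_Q\ip{G_t^1}{N_t}\,dt=2\int\E_Q\ip{C_t}{N_t}\,dt
 \le2\int\E_Q\ip{C_t}{\Gamma_t}\,dt+8\Lambda k .
\]
Put $H_1=2\int(1-t)^{-1}\E_Q\|C_t\|^2dt$. Substituting in \eqref{eq:product} and using Cauchy--Schwarz with \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:first}
 \E_Q\cD g(W_1)\le\sqrt{2k}\,\{a_0(t_0)/u+2H_1\}^{1/2}+8\Lambda k .
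\end{equation}

\subsection{Passing to higher derivatives}
Define
\[
 b_i=\frac{u^{i-1}}{(i-1)!}\,a_i(t_0)\quad(1\le i<r),\qquad
 H_i=\int\frac{(1-t)^{i-2}}{(i-2)!}\,a_i(t)\,dt\quad(2\le i\le r).
\]
We claim that all $H_i$ are finite and
\begin{equation}\label{eq:recursion}
 H_i\le b_i+H_{i+1}+4\Lambda\sqrt{kH_i}\qquad(1\le i<r).
\end{equation}

For $i\ge2$ finiteness is clear. For $i=1$, note that $C_{t_0}=G_{t_0}^1$ and $dC_t=dG_t^1-(1-t)^{-1}C_t\,dt$. For $t_1<1$, It\^o's formula gives
\[
 \E_Q\|C_{t_1}\|^2+2\int_{t_0}^{t_1}\frac{\E_Q\|C_t\|^2}{1-t}\,dt
 =b_1+\int_{t_0}^{t_1}\big\{a_2(t)+2\E_Q\ip{C_t}{G_t^2[v_t]}\big\}\,dt .
\]
Call the second term on the left $h$. By \eqref{eq:directional} and Cauchy--Schwarz, $h\le b_1+H_2+2\Lambda\sqrt{kh}$. Letting $t_1\uparrow1$ shows that $H_1$ is finite and satisfies \eqref{eq:recursion}.

For $2\le i<r$, equation \eqref{eq:sde} gives $a_i'=a_{i+1}+2\E_Q\ip{G_t^i}{G_t^{i+1}[v_t]}$. Integrating by parts and using \eqref{eq:directional},
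\begin{align*}
 H_i&=b_i+\int\frac{(1-t)^{i-1}}{(i-1)!}\,a_i'(t)\,dt\\
 &\le b_i+H_{i+1}+\frac{2\Lambda\sqrt{i!}}{(i-1)!}\int(1-t)^{i/2-1}\{a_i(t)\,\E_Q\|v_t\|^2\}^{1/2}dt\\
 &\le b_i+H_{i+1}+2\Lambda\Big(\frac i{i-1}\Big)^{1/2}\sqrt{2kH_i}.
\end{align*}
Since $i/(i-1)\le2$, this proves \eqref{eq:recursion}.

Solving \eqref{eq:recursion} gives $\sqrt{H_i}\le\sqrt{b_i+H_{i+1}}+4\Lambda\sqrt k$. We iterate, using the triangle inequality
\begin{equation}\label{eq:triangle}
 \{b+(x+y)^2\}^{1/2}\le(b+x^2)^{1/2}+y\qquad(b,x,y\ge0),
\end{equation}
and find
\begin{equation}\label{eq:H1}
 \sqrt{H_1}\le\Big(\sum_{i=1}^{r-1}b_i+H_r\Big)^{1/2}+4(r-1)\Lambda\sqrt k .
\end{equation}

\subsection{The boundary terms}
Let $\zeta=W_{t_0}+\widetilde W_1-\widetilde W_{t_0}$. Under $Q$, its conditional law given $W_{t_0}$ is $N_p(W_{t_0},uI_p)$. Hence \eqref{eq:parseval} gives
\[
 \frac{a_0(t_0)}u+2\sum_{i=1}^{r-1}b_i
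 \le\frac{2(r-1)}u\sum_{i=0}^{r-1}\frac{u^i}{i!}\,a_i(t_0)
 \le\frac{2(r-1)}u\,\E_Q\|g(\zeta)\|^2 .
\]
Moreover $\E_Q\|W_1-\zeta\|^2=\E_Q\|\int v_t\,dt\|^2\le2uk$, so
\[
 \{\E_Q\|g(\zeta)\|^2\}^{1/2}\le\{\E_Q\|g(W_1)\|^2\}^{1/2}+\Lambda\sqrt{2uk}.
\]
Combining these bounds with \eqref{eq:first} and \eqref{eq:H1}, by means of \eqref{eq:triangle}, yields
\begin{equation}\label{eq:single}
 \E_Q\cD g(W_1)\le2\sqrt k\Big\{\frac{r-1}u\E_Q\|g(W_1)\|^2+H_r\Big\}^{1/2}
 +\big\{8r+2\sqrt{2(r-1)}\big\}\Lambda k .
\end{equation}
The last coefficient is at most $10r$.

Now restore the index $j$. We have $\sum_j\bar\omega_jk_j=I$ and $\sum_j\bar\omega_j\E_{Q_j}\|g_j(W_1)\|^2=E$. By the conditional Jensen inequality,
\[
 \sum_j\bar\omega_ja_{r,j}(t)=\E\sum_j\omega_j(W_1)\big\|\E\{\nabla^rg_j(W_1)\mid W_t\}\big\|^2\le D .
\]
Thus $\sum_j\bar\omega_jH_{r,j}\le u^{r-1}D/(r-1)!$. Averaging \eqref{eq:single} with weights $\bar\omega_j$ and applying Cauchy--Schwarz proves \eqref{eq:key}.\qed

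\section{Proof of Theorem~\ref{thm:main}}
\subsection{The higher-order inequality and Corollary~\ref{cor:rate}}
Assume $M_r(\delta)<\infty$ and fix a nonrandom $q\in\cW_J$. Put
\[
 \xi=w-\delta,\qquad\ell_j=\|f_j(w)-A\delta\|^2,\qquad h_j=f_j-f_q,\qquad g_j(x)=A^{\mathsf T}h_j(\delta+x).
\]
The first step is the strong-convexity argument of \cite{DRZ,Bellec}. The criterion is $\frac12\|f_q\|^2$ plus a convex function, so $\Phi_w(q)\ge\Phi_w(\alpha)+\frac12\|f_q-f_\star\|^2$. Expanding squares gives
\begin{gather*}
 \sum_j(\alpha_j-q_j)S_j=\sum_j(\alpha_j-q_j)\ell_j-2\sum_j\alpha_j\cD g_j(\xi),\\
 \|f_\star-A\delta\|^2=\sum_j\alpha_j\ell_j-\Disp_f(\alpha),\qquad
 \Disp_f(\alpha)+\|f_q-f_\star\|^2=\sum_j\alpha_j\|h_j\|^2 .
\end{gather*}
Combining these relations and discarding $-\frac12\Disp_f(q)$, we get
\begin{equation}\label{eq:basic}
\begin{split}
 \|f_\star-A\delta\|^2\le{}&\sum_jq_j\ell_j+T\KL(q\Vert\pi)-T\KL(\alpha\Vert\pi)\\
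 &+\sum_j\alpha_j\{2\cD g_j(\xi)-\tfrac12\|h_j\|^2\}.
\end{split}
\end{equation}

Let $V=\E\sum_j\alpha_j\|h_j\|^2$. Since $h_j=\sum_kq_k(f_j-f_k)$, Proposition~\ref{prop:key} applies to $\omega(x)=\alpha(\delta+x)$ with $\Lambda=\sigma L$, $E\le\sigma^2V$ and $D\le\sigma^2M_r^2$. Take $u=16(r-1)\sigma^2/T'<1$. We use $4\sqrt{Ix}\le T'I/2+8x/T'$ and $20r\sigma L\le T'/2$ to obtain
\begin{align*}
 2\E\sum_j\alpha_j\cD g_j(\xi)
 &\le T'I+\frac{8\sigma^2}{T'}\Big\{\frac{r-1}uV+\frac{u^{r-1}}{(r-1)!}M_r^2\Big\}\\
 &\le T'I+\frac V2+\Big(\frac{44\sigma^2}{T'}\Big)^rM_r^2 .
\end{align*}
The last line uses $(r-1)^{r-1}/(r-1)!\le e^{r-1}$ and $16e<44$. Finally, $\E\KL(\alpha\Vert\pi)=I+\KL(\E\alpha\Vert\pi)\ge I$, and $I\le\log J$. Taking expectations in \eqref{eq:basic} and minimising over $q$ proves \eqref{eq:main}.

For uniform $\pi$, inequality \eqref{eq:main} bounds $R_\star-\min_jR_j$ by $T'\log J+(44\sigma^2/T')^rM_r^2$. Corollary~\ref{cor:rate} follows on choosing
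\[
 T'=\max\Big\{40r\sigma(\sigma\vee L),\ 44\sigma^2\Big(\frac{M_r^2}{\sigma^2\log J}\Big)^{1/(r+1)}\Big\},
\]
which is at least $80\sigma^2\ge T$.\qed

\subsection{The risk identity}
The minimiser of \eqref{eq:criterion} is interior, and the Hessian in $q$ is positive definite. Hence $\alpha$ is $C^1$ by the implicit function theorem. Its stationarity condition is
\[
 \alpha_j\propto\pi_j\exp\{-(S_j-\tfrac12\|d_j\|^2)/T\}.
\]
Let $Y=\sum_jd_j(\nabla\alpha_j)^{\mathsf T}$, so that $\nabla f_\star=\sum_j\alpha_j\nabla f_j+Y$. Differentiation gives $\nabla\alpha_j=-T^{-1}\alpha_j(z_j+Y^{\mathsf T}d_j-c)$, with $c$ independent of $j$. Since $\sum_j\alpha_jd_j=0$, it follows that
\[
 Y=-(TI_m+\Sigma)^{-1}\sum_j\alpha_jd_jz_j^{\mathsf T},\qquad 2\tr(A^{\mathsf T}Y)=B_\star .
\]
We have $\|z_j\|\le\|\nabla S_j\|+L\|d_j\|$, so \eqref{eq:moment} makes $\nabla f_\star$ integrable. Stein's identity therefore applies to $f_\star$, and its unbiased risk estimate is \eqref{eq:sure}.

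Centring the vectors $\nabla S_j$ does not change $B_\star$. For $T\ge8\sigma L$, with dispersions evaluated at $\alpha$,
\[
 |B_\star|\le\frac2T(\Disp_f\,\Disp_{\partial S})^{1/2}+\frac{2\sigma L}T\Disp_f
 \le\frac12\Disp_f+\frac4{T^2}\Disp_{\partial S}.
\]
Thus $S_\star-4T^{-2}\Disp_{\partial S}(\alpha)\le\Phi_w(\alpha)\le\sum_jq_jS_j+T\KL(q\Vert\pi)$ for every $q$. Taking expectations proves part (b).\qed

\section{Proofs for Section~\ref{sec:transfer}}
\subsection{Proof of Corollary~\ref{cor:akaike}}
For $|\lambda|\le c_0$, the functions $g_\lambda(x)-x=-x/(1+e^{x^2/2-\lambda})$ are holomorphic and uniformly bounded on a fixed strip around the real axis. Cauchy's estimate gives $\sup|g_\lambda^{(k)}|\le k!\,c_1^k$ for all $k\ge1$, with $c_1=c_1(c_0)\ge1$. The identity obeys the same bound.

For a vector-valued map $F$, let $|F|_s$ be the supremum over $w$ of the operator norm of the linear map $\mathcal T_s:y\mapsto\nabla^s\ip yF(w)$, with Euclidean norms on both sides. We show that a $(K,c_0)$-recursive map satisfies $|F|_s\le s!\,c^s$ for all $s\ge1$, with $c=c(K,c_0)\ge1$. The identity satisfies this with $c=1$. Affine steps and stacking preserve the form of the bound, with a larger $c$.

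Consider a coordinatewise step $\widetilde F_i=\varphi_i(F_i)$ and a unit vector $y$. By Fa\`a di Bruno's formula, $\nabla^s\ip y{\widetilde F}$ is a sum over set partitions of $\{1,\ldots,s\}$. Up to a permutation of indices, a partition with block sizes $s_1,\ldots,s_k$ contributes
\[
 (\mathcal T_{s_1}\otimes\cdots\otimes\mathcal T_{s_k})\sum_iy_i\varphi_i^{(k)}(F_i)\,e_i^{\otimes k},
\]
where the $e_i$ are coordinate vectors. Its norm is at most $k!\,c_1^kc^s\prod_ls_l!$. The sum of $k!\prod_ls_l!$ over partitions into $k$ blocks is $s!\binom{s-1}{k-1}$. Hence $|\widetilde F|_s\le s!\{c(1+c_1)\}^s$, which completes the induction.

It follows that $L\le2c$ and $M_r^2\le4m(r!)^2c^{2r}$. The bound of Corollary~\ref{cor:rate} is then at most $C\{r+r^2(m/\log J)^{1/(r+1)}\}\log J$. Take $r=1+\lceil\log(e+m/\log J)\rceil$.\qed

\subsection{Proof of Theorem~\ref{thm:transfer}}
The criterion is jointly continuous and has a unique minimiser on a compact set, so $\alpha$ is continuous in $(w,\vartheta)$. By \eqref{eq:sure}, so is $S_\star$. The weights are nonnegative and sum to one. Conditions (a) and (b) and the continuous mapping theorem therefore give
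\[
 \sqrt n(\widehat Q_n^\star-Q_n^*)\Rightarrow U+\varsigma\Psi\{f_\star(w)-A\delta\}.
\]
By convexity, the squared norm of the left side is at most $n\max_j\|\widehat Q_n^{(j)}-Q_n^*\|_{\mathcal H}^2$, which is uniformly integrable. Second moments thus converge, and condition (c) removes the cross term. This proves the first limit. The same argument gives $n\cR_n^{(j)}\to C_0+\varsigma^2R_j$. The infimum in the theorem consequently tends to $C_0+\varsigma^2\cO_T$, and \eqref{eq:main} applies. Finally, $\widehat S_n\Rightarrow C_0+\varsigma^2S_\star(w)$, so uniform integrability and Theorem~\ref{thm:main}(b) give the last assertion.\qed

\section{Lower bounds}
\subsection{Proof of Proposition~\ref{prop:ew}}
Take $m=2$ and $A=(1,0)^{\mathsf T}$. For $H,B,\epsilon>0$, define
\[
 \zeta(w)=\tfrac14\tanh(w/\epsilon),\qquad\phi(w)=H\{w-\zeta(w)\},\qquad
 f_\pm(w)=\big(\pm H,\ B\pm\phi(w)/B\big)^{\mathsf T}.
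\]
Condition \eqref{eq:moment} holds, and $S_+-S_-=-4H\zeta$. Thus $\theta=\alpha_+^{\rm FA}-\alpha_-^{\rm FA}=\tanh(2H\zeta/T)$. Since $\phi$ is odd, $R_+(0)=R_-(0)$ and
\[
 R_{\rm FA}(0)-R_\pm(0)=2\E_0(\theta\phi)-\E_0\{(1-\theta^2)(H^2+\phi^2/B^2)\}.
\]
Let $B\to\infty$ and then $\epsilon\to0$. With $\theta_0=\tanh\{H/(2T)\}$, the right side tends to
\[
 2H\theta_0\big(\sqrt{2/\pi}-\tfrac14\big)-H^2(1-\theta_0^2),
\]
which diverges as $H\to\infty$. Choose $H$ large, then $\epsilon$ small, then $B$ large. The derivatives of $f_+-f_-$ of orders $1,\ldots,r$ are $O(1/B)$ uniformly in $w$, so $L\le1$ and $M_r\le1$.\qed

\subsection{Reduction of Theorem~\ref{thm:lower} to two priors}
The upper bounds follow from Corollary~\ref{cor:rate}. For the lower bounds, take priors $\Pi_1,\Pi_2$ on $\R^d$ with finite second moments. Let $p_1,p_2$ be the marginal densities of $w$, and $\mu_1,\mu_2$ the posterior means. Take also two maps $\phi_1,\phi_2$. Draw $\theta$ uniformly from $\{1,2\}$ and $\delta$ from $\Pi_\theta$. By orthogonality of conditional expectations, the Bayes risk exceeds $\E\|\phi_\theta(w)-\delta\|^2$ by exactly
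\begin{equation}\label{eq:Delta}
 \Delta=\int\frac{p_1p_2}{2(p_1+p_2)}\|\mu_1-\mu_2\|^2-\E\|\phi_\theta(w)-\mu_\theta(w)\|^2 .
\end{equation}
Now use $b=\lfloor\log_2J\rfloor$ independent blocks, and the $2^b$ maps that apply $\phi_1$ or $\phi_2$ in each block. Repeat maps to reach size $J$. In any unused coordinates, set the mean and all outputs to zero. Bayes risks add over blocks, so every estimator has prior-average excess risk at least $b\Delta$. The constant $L$ is that of one block, and $M_r^2$ is additive over blocks.

\subsection{Oscillating priors}
Put $a^2=\{M^2/(4b)\}^{1/(r+1)}$. If $a^2<2$, then $\psi_r(J,M)$ is at most an absolute multiple of $b$. In that case take $d=1$, point masses at $\pm1$ and the constant maps $\pm1$. Then $\Delta$ is a positive absolute constant, which suffices.

If $a^2\ge2$, put $\eta=e^{-a^2}$ and $d=\lfloor\eta^{-2}\rfloor$. Under $\Pi_\pm$, let the coordinates be independent, with density $1\pm\sin(2ax)$ relative to $N(0,1)$. Let $p_0$ be the $N_d(0,2I_d)$ density. Gaussian conditioning and Tweedie's formula give
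\[
 p_\pm(w)=p_0(w)\prod_i\{1\pm\eta\sin(aw_i)\},\qquad
 \mu_\pm(w)_i=\frac{w_i}2\pm\frac{\eta a\cos(aw_i)}{1\pm\eta\sin(aw_i)} .
\]
Choose $\phi_\pm(w)_i=w_i/2\pm\eta a\cos(aw_i)$. Then $L\le2a^2e^{-a^2}<1$, and $\|\nabla^r(\phi_+-\phi_-)\|_F^2\le4a^{2(r+1)}=M^2/b$ everywhere. In each coordinate,
\[
 |(\mu_+-\mu_-)_i|\ge2\eta a|\cos(aw_i)|,\qquad
 |(\phi_\pm-\mu_\pm)_i|\le\frac{\eta^2a}{2(1-\eta)} .
\]
We have $\sqrt{p_+p_-}\ge(1-\eta^2)^{d/2}p_0$ and $\int p_0|\cos(aw_i)|\ge\int p_0\cos^2(aw_i)\ge\frac12$. By Cauchy--Schwarz,
\[
 \int\frac{p_+p_-}{2(p_++p_-)}\cos^2(aw_i)\ge\frac14\Big(\int\sqrt{p_+p_-}\,|\cos(aw_i)|\Big)^2\ge\frac{(1-\eta^2)^d}{16}.
\]
Because $\eta\le e^{-2}$, we have $d\eta^2\ge0.98$, $(1-\eta^2)^d\ge0.36$ and $\eta^2/(1-\eta)^2\le0.025$. Therefore
\[
 \Delta\ge\frac{a^2d\eta^2}4\Big\{(1-\eta^2)^d-\frac{\eta^2}{(1-\eta)^2}\Big\}\ge\frac{a^2}{13}.
\]
Since $ba^2$ is at least an absolute multiple of $\psi_r(J,M)$, part (a) follows.\qed

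\subsection{Near-critical spiked priors}
The second-moment bound used below is standard for spiked Wigner models \cite{PWBM}. The appearance of a log-determinant in a subcritical likelihood ratio is familiar from \cite{OMH}.

Let $N$ be the largest integer with $d=N(N+1)/2\le p/b$. Identify $\R^d$ isometrically with the symmetric $N\times N$ matrices under the Frobenius norm, and put $X=\sqrt{2/N}\,w$. Fix $0<\beta<\min\{1/4,2/(r+1)\}$ and $0<\eta<\beta/2$. Set
\[
 \epsilon=N^{-\beta},\qquad s=1-2\epsilon,\qquad z_1=s+s^{-1},\qquad z_2=z_1+N^{-\eta}\epsilon^2 .
\]
Then $z_1-2=4\epsilon^2/s$ and $N\epsilon^3\ge N^{1/4}$. Call a quantity \emph{negligible} if it is $O(N^{-C})$ for every $C$. Constants may depend on $r,\beta,\eta$.

\paragraph{The priors.} Under $\Pi_i$, let $\delta=xx^{\mathsf T}/\sqrt{2N}$, where $x\in\R^N$ has density proportional to
\[
 \exp\{\|x\|^4/(4N)-z_i\|x\|^2/2\}\quad\text{on}\quad\mathcal B=\{\|x\|^2\le(1-\epsilon)N\}.
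\]
We have $\ip\delta w-\|\delta\|^2/2=x^{\mathsf T}Xx/2-\|x\|^4/(4N)$. The ratio of $p_i$ to the standard Gaussian density is therefore a constant multiple of
\begin{equation}\label{eq:LR}
 \int_{\mathcal B}\exp\{-x^{\mathsf T}(z_iI_N-X)x/2\}\,dx,
\end{equation}
and the posterior density of $x$ is proportional to the integrand.

\paragraph{A typical event.} Let $\varrho$ be the semicircle law on $[-2,2]$. Let $\cG$ be the event that $\|X\|_{\op}\le2+N^{-1/2}$ and that, for every $y$, the number of eigenvalues of $X$ in $(-\infty,y]$ is within $N^\eta$ of $N\varrho((-\infty,y])$. When $\delta=0$, the matrix $X$ belongs to the Gaussian orthogonal ensemble. The probability of $\cG^c$ is then negligible by Theorems~2.1(iii) and~2.2 of Erd\H{o}s, Yau and Yin \cite{EYY}, applied to $\{N/(N+1)\}^{1/2}X$.

The same holds uniformly over $x\in\mathcal B$. Indeed, $\cG$ is invariant under orthogonal conjugation, so we may replace $x$ by a uniform point on the sphere of radius $\|x\|$. If $x'$ is an independent copy, the likelihood ratio of this mixture has null second moment
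\[
 \E\exp\{\ip x{x'}^2/(2N)\}\le\{1-(1-\epsilon)^2\}^{-1/2}\le\epsilon^{-1/2}.
\]
Here we used that the even moments of $\sqrt N$ times a coordinate of a uniform unit vector are at most those of $N(0,1)$. Cauchy--Schwarz now gives the claim.

For $z\in[z_1,z_2]$, let $G_z=(zI_N-X)^{-1}$. On $\cG$ we have $0\prec G_z\preceq\epsilon^{-2}I_N$. Integration by parts against the eigenvalue counting function gives, for fixed $l$,
\begin{equation}\label{eq:traces}
 \tr G_z^l=N\int(z-y)^{-l}\varrho(dy)+O(N^\eta\epsilon^{-2l}).
\end{equation}
For $l=1$, the integral equals $s$ at $z_1$ and decreases in $z$. For $l\ge2$, it is of order $\epsilon^{3-2l}$ because $\varrho$ has a square-root edge. Since $N^\eta=o(N\epsilon^3)$, for large $N$ we have on $\cG$
\begin{equation}\label{eq:orders}
 \tr G_z\le(1-\tfrac32\epsilon)N,\qquad\tr G_z^2\asymp N\epsilon^{-1},\qquad\tr G_z^4\asymp N\epsilon^{-5}.
\end{equation}

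\paragraph{Posterior means and overlap.} On $\cG$, the posterior of $x$ is $N_N(0,G_{z_i})$ conditioned on $\mathcal B$. By \eqref{eq:orders} and Bernstein's inequality for weighted sums of $\chi_1^2$ variables, this Gaussian law gives $\mathcal B^c$ probability at most $\exp(-cN\epsilon^3)$. Hence $\mu_i-G_{z_i}/\sqrt{2N}$ is uniformly negligible on $\cG$. By the resolvent identity and \eqref{eq:orders}, on $\cG$,
\begin{equation}\label{eq:gap}
 \|\mu_1-\mu_2\|^2\ge\frac{(z_2-z_1)^2}{2N}\tr G_{z_2}^4-o(1)\ge cN^{\beta-2\eta}.
\end{equation}
Evaluating \eqref{eq:LR} on $\cG$ also gives
\[
 \log(p_1/p_2)=\text{constant}+\frac12\int_{z_1}^{z_2}\tr G_z\,dz+o(1).
\]
By \eqref{eq:traces} and the choice of $z_2-z_1$, this is a nonrandom number plus $O(1)$. Both marginals give $\cG$ probability $1-o(1)$, so that number is itself $O(1)$. Thus $p_1\asymp p_2$ on $\cG$, and the integral in \eqref{eq:Delta} is at least $cN^{\beta-2\eta}$.

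\paragraph{The library.} Choose smooth functions $\chi_i$ equal to $(z_i-y)^{-1}$ for $y\le2+2\epsilon^2$ and to zero for $y\ge2+3\epsilon^2$, with $\sup|\chi_i^{(l)}|\le C_l\epsilon^{-2(l+1)}$. Put $\phi_i(w)=\chi_i(X)/\sqrt{2N}$. Both $\phi_i$ and $\mu_i$ are bounded by a power of $N$, and their difference is negligible on $\cG$. The last term of \eqref{eq:Delta} is therefore negligible.

To bound derivatives we use the Daleckii--Krein formula \cite[Chapter~3]{HP}. In an eigenbasis of $X$, with eigenvalues $\lambda_k$, the $(k_0,k_l)$ entry of the $l$th derivative of $\chi(X)$ in directions $V_1,\ldots,V_l$ is
\[
 \sum_\tau\sum_{k_1,\ldots,k_{l-1}}\chi^{[l]}(\lambda_{k_0},\ldots,\lambda_{k_l})\,
 (V_{\tau(1)})_{k_0k_1}\cdots(V_{\tau(l)})_{k_{l-1}k_l}.
\]
Here $\tau$ runs over permutations, and the divided difference $\chi^{[l]}$ is bounded by $\sup|\chi^{(l)}|/l!$. The case $l=1$ gives $L\le C\epsilon^{-4}/N\to0$. The case $l=r$ gives
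\[
 \|\nabla^r\phi_i\|_F^2\le CN^{-(r+1)}\sum_{k_0,\ldots,k_r}\chi_i^{[r]}(\lambda_{k_0},\ldots,\lambda_{k_r})^2 .
\]
This is always bounded by a power of $N$. On $\cG$ the divided difference is $\prod_{l=0}^r(z_i-\lambda_{k_l})^{-1}$, so the sum equals $(\tr G_{z_i}^2)^{r+1}$. By \eqref{eq:orders}, each block contributes $O(\epsilon^{-(r+1)})=o(N^2)$ to $M_r(\delta)^2$, uniformly on the support of the priors.

For large $N$ the product library thus has $L\le1$ and $M_r(\delta)^2\le p$, and $\cE_r(p,J,\sqrt p)\ge cbN^{\beta-2\eta}$. Since $N\asymp(p/\log J)^{1/2}$, part (b) follows by taking $\beta$ close to its upper limit and $\eta$ close to zero.\qed

\subsection{Proof of Proposition~\ref{prop:lip}}
We use the classical single-spike prior. Let $\bar\Phi$ be the standard normal tail function. Put
\[
 \rho=\bar\Phi(t-3),\qquad K=\rho/\bar\Phi(t)=e^{3t+O(1)},\qquad
 d=\lceil1/(K\rho)\rceil,\qquad J=\lceil2K^2\rceil .
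\]
Then $d\rho\sim1/K$ and $\log J=O(t)$. Divide $p=Jd\ge2/\bar\Phi(t)$ coordinates into $J$ groups of size $d$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,-3]$ and equals one on $[-2,\infty)$. Let $f_j(w)_i=t\chi(w_i-t)$ for $i$ in group $j$, and zero otherwise. Then $L=O(t)$.

Consider the means $\delta=te_i$. Let $n_j$ count the coordinates of group $j$, other than $i$, that exceed $t-3$. Since $\max_jn_j\le1+\sum_jn_j(n_j-1)$,
\[
 M_r(\delta)^2\le Ct^2\,\E(1+\max_jn_j)\le Ct^2\{2+J(d\rho)^2\}=O(t^2).
\]
For the group containing $i$, we have $R_j(\delta)\le t^2\{\bar\Phi(2)+d\rho\}\le0.024\,t^2$ when $t$ is large.

Now let $i$ be uniform. With probability at least $(1-e^{-1})/2$, we have $w_i\le t$ while some other coordinate exceeds $t$. On that event the true index has posterior probability at most $1/2$, so the posterior mean incurs loss at least $t^2/4$. The Bayes risk is therefore at least $0.079\,t^2$, and the average excess risk of any estimator is at least $t^2/20$.\qed

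\end{document}
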